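# Intersectional Fairness in Every Episode: Discrepancy Determines the Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair reinforcement learning (RL) usually guarantees each group a certain reward in expectation, which allows every individual episode to be badly unfair. We determine what it costs to meet these guarantees in the episode that is actually played. Consider MDPs of diameter $D$ and horizon $H$, and any class $\mathcal G$ of intersecting groups with VC dimension $v$. Up to factors polynomial in $v$ and $\log H$, the worst-case loss in average reward is
$$\min_{n\ge1}\Big\{\frac{nD}{H}+\frac{\mathrm{disc}_{\mathcal G}(n)}{n}\Big\},$$
where $\mathrm{disc}_{\mathcal G}(n)$ is the largest combinatorial discrepancy of $\mathcal G$ on at most $n$ points. The lower bound holds for each class separately. The upper bound is attained by one oracle-efficient algorithm, which needs no separator set and works for large state spaces and infinite classes. It uses a Metropolis rule to make a single trajectory track independent samples from a solution that is fair in expectation. For $k$ groups, the resulting optimal rate is $\min\{(D/H)^{1/3},\,k^{1/4}(D/H)^{1/2}\}$ up to logarithms.

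## 1 Introduction

Many allocation problems are sequential and happen only once. A mobile clinic tours a region for one season, or a relief convoy serves a road network after one flood. The states are the communities being served, and each community belongs to many overlapping groups defined by age, income, language and their intersections.

What can be promised to all of these groups? Eaton, Hussing, Kearns, Roth, Sengupta and Sorrell (2025) formulate the question as RL with one constraint per group. They give oracle-efficient algorithms for exponentially many groups. The output is a lottery over policies under which every group receives its required reward *in expectation*.

They point out that this is unsatisfactory when a single episode matters, because a shortfall in one outcome can cancel against a surplus in another. Their proposed remedy is to penalize only the positive part of each constraint violation. However, the positive part is taken after averaging over the lottery, so the feasible lotteries do not change. In fact no remedy works in every MDP. If the first action commits the agent forever to one of two communities, a coin flip is fair in expectation, yet every episode leaves one community with nothing.

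That example depends on an irreversible choice. In a road network, or in the graph MDPs of Eaton et al., the agent can travel between any two states in some time $D$. It can then split the episode into $n$ pieces and run an independently sampled piece of the fair solution in each. Travel costs $nD/H$ and sampling costs about $1/\sqrt n$, for a loss of order $(D/H)^{1/3}$.

In this paper we find the optimal loss for every group class. The sampling error $1/\sqrt n$ is replaced by $\mathrm{disc}_{\mathcal G}(n)/n$, essentially the error of the best hand-picked set of $n$ points. This holds even though random transitions prevent the agent from picking the states it visits.

### 1.1 Our Results

Write $T=H/D$. We give three main results.

1. An oracle-efficient algorithm converts any lottery into one policy with memory. With high probability, and at all times, every group's realized reward stays close to its expected share under the lottery. The normalized error is $\min_n\{n/T+\mathrm{disc}_{\mathcal G}(n)/n\}$, up to factors polynomial in $v$ and $\log H$. See Section 3.1.
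2. This rate is optimal for **every** class of finite VC dimension, up to such factors. The lower bound applies to computationally unbounded policies that know the MDP, and it charges only for shortfalls. For classes of infinite VC dimension the loss does not tend to zero. See Section 3.2.
3. We evaluate the rate for standard classes, including intersections of attributes. See Section 4.

The algorithm keeps a noisy tally of the difference between the states it has visited and independent samples from the fair solution. It follows the fair solution until a Metropolis test on this tally fails, and then travels to the sample against which it failed. Under this rule the tally is exactly Gaussian at every step, however slowly the MDP mixes.

### 1.2 Related Work

#### 1.2.1 Fair Reinforcement Learning

Our model and group oracle come from Eaton et al. (2025), who extend the subgroup fairness of Kearns et al. (2018) to RL. Our algorithm can be applied to the output of any of theirs. Mutti et al. (2023) study the gap between objectives evaluated in expectation and on finitely many trajectories. Peng, Tian and Fain (2025) approximate the best single-episode welfare in general MDPs, in time exponential in the number of objectives. We compete with the stronger benchmark of what is achievable in expectation.

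#### 1.2.2 Constrained Reinforcement Learning

Constraints on a single sample path have a classical asymptotic theory (Ross and Varadarajan, 1989; Mannor and Shimkin, 2004; see also Chatterjee, Křetínská and Křetínský, 2015). The closest finite-time work is by Cheung (2019), who optimizes a concave function of the realized average reward vector in a communicating MDP. His rates are $H^{-1/2}$ for smooth objectives and $H^{-1/3}$ for nonsmooth ones, such as a minimum over groups. He also learns the transitions during the episode, which we do not. To our knowledge, no earlier work determines the optimal rate as a function of the group class, or even of the number of groups.

#### 1.2.3 Discrepancy and Sampling

Online thinning and balancing reduce the discrepancy of points that can be inspected and then rejected or signed (Dwivedi et al., 2019; Alweiss, Liu and Sawhney, 2021). Liu, Sah and Sawhney (2022) keep the discrepancy vector in a stationary Gaussian law, and Smirnov and Vershynin (2026) confine a random walk by discarding steps. In our setting the points come from an arbitrary Markov chain and each intervention has a cost.

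Our update is a lifted Metropolis step in the sense of Gustafson (1998) and Diaconis, Holmes and Neal (2000). Our concentration argument uses the operator method of Lezaud (1998). The passage from determinants to Gaussian noise follows ideas from private query release (Nikolov, Talwar and Zhang, 2013), and our square-root potential is that of AdaGrad (Duchi, Hazan and Singer, 2011).

## 2 Model and Preliminaries

We consider an MDP $\mathcal M=(\mathcal S,\mathcal A,P,r,\mu)$ with horizon $H\ge4$, time-invariant transitions $P$, rewards $r(s,a)\in[0,1]$ and initial distribution $\mu$. The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. The MDP has *diameter at most $D$* if, for every state $s$, some policy reaches $s$ from any state in at most $D$ expected steps. Throughout, $D$ is an integer with $2\le D\le H$, and $T=H/D$.

Each state has attributes $x(s)\in\mathcal X$. A group is a function $g:\mathcal X\to\{0,1\}$, and we write $g(s)$ for $g(x(s))$. The class $\mathcal G$ may be infinite. We assume it contains the constant group $\mathbf 1$, which accounts for total reward. Unless stated otherwise, its VC dimension is at most $v$, where $v\ge1$. Put
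$$f_g(s,a)=r(s,a)g(s),\qquad Y^g_t=\sum_{h=1}^t f_g(s_h,a_h).$$

A *lottery* $\bar\pi$ is a finitely supported distribution over Markov policies, and $V^g=\mathbb E_{\bar\pi}Y^g_H$. Eaton et al. seek a lottery that maximizes $V^{\mathbf 1}$ subject to $V^g\ge\alpha_g$ for all $g$. We ask how well such promises can be kept in one episode.

**Definition 2.1 (Price of Single-Episode Fairness).**
$$\mathrm{Price}_{\mathcal G}(D,H)=\sup_{\mathcal M,\bar\pi}\ \inf_{\pi}\ \frac1H\,\mathbb E_\pi\Big[\sup_{g\in\mathcal G}\big(V^g-Y^g_H\big)_+\Big].$$
Here $\mathcal M$ ranges over MDPs with diameter at most $D$ and attributes in $\mathcal X$, and $\pi$ ranges over randomized history-dependent policies.

**Definition 2.2 (Discrepancy and Volume).** Let $I$ range over nonempty subsets of $\mathcal X$ of size at most $n$, and let $w$ range over finitely supported distributions on $\mathcal G$. Write $\mathrm{Gram}(I,w)=(\mathbb E_{g\sim w}[g(x)g(x')])_{x,x'\in I}$. Define
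$$\mathrm{disc}_{\mathcal G}(n)=\max_I\min_{\chi\in\{\pm1\}^I}\max_g\Big|\sum_{x\in I}\chi_xg(x)\Big|,\qquad \mathrm{vol}(n)=\max_{I,w}\sqrt{|I|}\,\big(\det\mathrm{Gram}(I,w)\big)^{1/(2|I|)}.$$

Because $\mathbf 1\in\mathcal G$ and the determinant is at most $1$, we have $1\le\mathrm{vol}(n)\le\sqrt n$. Known results show that the two quantities are nearly equal. Below, $c$ and $C$ denote positive absolute constants.

**Lemma 2.3.** $\mathrm{vol}(n)/(2\sqrt e)\le\mathrm{disc}_{\mathcal G}(n)\le C\sqrt v\,\ln(2n)\,\mathrm{vol}(n)$.

*Proof.* See Appendix A.1. ∎

Our proofs use the volume version of the rate,
$$p=\min_{n\ge1}\Big\{\frac nT+\frac{\mathrm{vol}(n)}n\Big\}\in\Big[\frac2{\sqrt T},\,2\Big].$$

A *snapshot* is a tuple $\omega=(\pi,h,s,a)$, and $f_g(\omega)$ means $f_g(s,a)$. Let $\nu$ be the law of the snapshot obtained by drawing $\pi\sim\bar\pi$, running it, and recording a uniformly random step $h$. Then $\mathbb E_\nu f_g=V^g/H$.

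For $h<H$, the *successor* of $\omega$ is $(\pi,h+1,s',a')$, where $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pi_{h+1}(s')$. For $h=H$, it is the first snapshot of a fresh run of $\bar\pi$. Taking successors preserves $\nu$.

### 2.1 Oracles

We can sample from $\nu$ by simulating $\bar\pi$, and all such samples may be drawn before the episode begins. We also use two oracles.

**Definition 2.4 (OPT Oracle).** Given states $s_1,\dots,s_m$ and real weights $c_1,\dots,c_m$, OPT returns a group minimizing $\sum_ic_ig(s_i)$.

**Definition 2.5 (Travel Oracle).** Given $s$, Travel$(s)$ returns a policy that reaches $s$ from any state in at most $D$ expected steps.

The first is the regulator's oracle of Eaton et al. The second solves an ordinary single-objective problem, which in a graph MDP is a shortest-path computation. We count real arithmetic operations and treat matrix square roots as exact.

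## 3 Algorithms and Theoretical Results

We first give a general controller and analyze it in terms of a feature map. We then learn suitable features with the OPT oracle, and finally prove the matching lower bound. Fix $\delta\in(0,1/2)$ and put $\Lambda=v\ln(H/\delta)$.

**Definition 3.1 ($(N,\epsilon)$-Features).** Let $1\le1/\epsilon\le N\le1/\epsilon^2\le H/4$. A map $b$ from snapshots to a Euclidean space gives *$(N,\epsilon)$-features* if:

- $\|b(\omega)\|\le1/\epsilon$ for all $\omega$, and $\mathbb E_\nu\|b\|^2\le2N$;
- every $g\in\mathcal G$ has a decomposition $f_g=\langle a_g,b\rangle+\psi_g$ with $\|a_g\|^2+\mathbb E_\nu\psi_g^2\le C_0\Lambda\epsilon^2N$.

Here $C_0\ge1$ is the absolute constant supplied by Appendix A.3.

The controller balances the linear part of each $f_g$ and handles the remainder $\psi_g$ by occasional random restarts.

> **Algorithm 1: Shadowing**
>
> **Input:** a lottery $\bar\pi$ and $(N,\epsilon)$-features $b$.
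>
> Let $q$ be the density of $\mathcal N(0,\sigma^2I)$ with $\sigma=H/\sqrt N$. Let $\rho(\omega)=(N+\sqrt N\|b(\omega)\|)/H$.
>
> Draw a tally $z=z_0\sim q$ and a snapshot $\omega\sim\nu$ independently. For rounds $t=1,\dots,H$:
>
> 1. **Refresh.** Draw $\omega'\sim\nu$. With probability $(\rho(\omega)+\rho(\omega'))/2$, set $\omega\leftarrow\omega'$.
> 2. **Compare.** Draw a shadow $\xi_t\sim\nu$ and let $z'=z+b(\omega)-b(\xi_t)$. With probability $\min\{1,q(z')/q(z)\}$, set $z\leftarrow z'$. Otherwise set $\omega\leftarrow\xi_t$.
> 3. **Refresh** again, as in line 1.
> 4. **Act.** Write $\omega=(\pi,h,s,a)$. If the agent is not at $s$, follow Travel$(s)$ until it arrives. Play $a$. Replace $\omega$ by its successor, using the observed transition if $h<H$.
>
> The episode ends after $H$ environment steps, including travel.

**Theorem 3.2 (Shadowing Guarantee).** With probability at least $1-\delta/2$, Algorithm 1 satisfies
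$$\Big|Y_t^g-\frac tHV^g\Big|\le C\big(\Lambda^2\epsilon H+\Lambda D(N+\Lambda)\big)\qquad\text{for all }g\in\mathcal G\text{ and }t\le H.$$

*Proof.* See Appendix A.2. ∎

### 3.1 Large State Space MDPs with General Groups

We build the features by repeatedly finding a group that the current features represent poorly. The algorithm does not need to know the discrepancy of $\mathcal G$.

> **Algorithm 2: Feature Learning**
>
> 1. Draw $m=\lceil CH^4\Lambda\rceil$ snapshots from $\nu$. Regard functions as vectors in $\mathbb R^m$ with the empirical inner product $\langle f,f'\rangle=\hat{\mathbb E}[ff']$. Set $A_0=I$.
> 2. For $j=1,\dots,\lfloor H/4\rfloor$:
>    - Define $|f|_j^2=\langle f,A_{j-1}^{-1/2}f\rangle$.
>    - For each of $\lceil C\ln(H/\delta)\rceil$ independent standard Gaussian vectors $\gamma$ in this inner product space, use OPT to maximize $\langle f_g,A_{j-1}^{-1/4}\gamma\rangle$. Let $g_j$ be the returned group with the largest $|f_g|_j$.
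>    - Set $A_j=A_{j-1}+f_{g_j}\otimes f_{g_j}$ and $N_j=\mathrm{tr}(A_j^{1/2}-I)$.
> 3. Choose $1\le J\le H/4$ to minimize $\Lambda\epsilon+N/T$, where $\epsilon=J^{-1/2}$ and $N=\max\{N_J,\sqrt J\}$.
> 4. Choose $j\le J$ to minimize $|f_{g_j}|_j$. Let $u=(f_{g_1},\dots,f_{g_{j-1}})$, $\Gamma=\hat{\mathbb E}[uu^\top]$ and $Q=(I+(I+\Gamma)^{1/2})^{-1}$.
> 5. **Return** $N$, $\epsilon$ and $b(\omega)=Q^{1/2}u(\omega)$.

**Lemma 3.3 (Feature Guarantee).** Suppose $p\le1$ and $v\le H$. With probability at least $1-\delta/2$, Algorithm 2 returns $(N,\epsilon)$-features with $\Lambda\epsilon+N/T\le C\Lambda p$.

*Proof.* See Appendix A.3. ∎

**Corollary 3.4 (Single-Episode Fairness).** Let $\mathcal M$ have diameter at most $D$ and let $\bar\pi$ be any lottery. With probability at least $1-\delta$, Algorithms 2 and 1 produce an episode in which
$$\frac1H\Big|Y_t^g-\frac tHV^g\Big|\le C\Lambda^2p\qquad\text{for all }g\in\mathcal G\text{ and }t\le H.$$
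The numbers of samples, oracle calls and other operations are polynomial in $H$, $v$ and $\log(1/\delta)$.

*Proof.* The bound is trivial if $p>1$ or $v>H$. Otherwise Theorem 3.2 bounds the left side by $C\Lambda(\Lambda\epsilon+N/T)+C\Lambda^2/T$. Apply Lemma 3.3 and $1/T\le p$. ∎

In particular, if $\bar\pi$ solves the constrained problem of Eaton et al., the episode meets all of its constraints and attains its optimal total reward, up to this error.

### 3.2 A Matching Lower Bound for Every Group Class

**Theorem 3.5 (Lower Bound).** $\mathrm{Price}_{\mathcal G}(D,H)\ge c\,p/\sqrt{v\ln H}$. If $\mathcal G$ has infinite VC dimension, then $\mathrm{Price}_{\mathcal G}(D,H)\ge1/2$.

*Proof.* See Appendix A.4. ∎

In the hard MDP, the agent drifts slowly among points of maximum volume. Correcting the random fluctuations in its visits takes too much travel. If they are left uncorrected, the volume condition forces some group to fall short.

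**Corollary 3.6 (Characterization).** Let $R=\min_n\{nD/H+\mathrm{disc}_{\mathcal G}(n)/n\}$. Then
$$\frac{c\,R}{(v\ln H)^{3/2}}\ \le\ \mathrm{Price}_{\mathcal G}(D,H)\ \le\ C\,(v\ln H)^2R.$$

*Proof.* The minimizer defining $p$ satisfies $n\le2T\le H$. Lemma 2.3 therefore gives $cp\le R\le C(v\ln H)p$. Apply Theorem 3.5, and Corollary 3.4 with $\delta=1/H\le p$. ∎

## 4 Rates for Specific Group Classes

**Corollary 4.1.** Up to factors polynomial in $v$ and $\log H$, the price of single-episode fairness is as follows.

| | Group class | Price, with $T=H/D$ |
|---|---|---|
| (a) | The worst class of $k$ groups | $\min\{T^{-1/3},\,k^{1/4}T^{-1/2}\}$ |
| (b) | Conjunctions of at most $\ell$ literals on $d\ge\ell$ binary attributes, $\ell$ fixed | $\min\{T^{-1/3},\,d^{\ell/4}T^{-1/2}\}$ |
| (c) | All conjunctions on $d$ binary attributes, for $T\ge8^d$ | $(4/3)^{d/4+o(d)}\,T^{-1/2}$ |
| (d) | Halfspaces in $\mathbb R^d$, $d\ge2$ fixed | $T^{-(d+1)/(3d+1)}$ |
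| (e) | Axis-parallel boxes in $\mathbb R^d$, $d$ fixed | $T^{-1/2}$ |

The upper bound $T^{-1/3}$ holds for every class of finite VC dimension. The upper bound in (d) holds for every class of VC dimension $d$.

*Proof.* The general bound follows from $\mathrm{vol}(n)\le\sqrt n$.

(a) The rank of the incidence matrix is at most $k$, so $\mathrm{vol}(n)\le\sqrt{\min\{n,k\}}$. For $m$ a power of two, let $B_m$ be the Sylvester–Hadamard matrix with $-1$ replaced by $0$. Subtracting half its first row from the others gives $|\det B_m|^{1/m}\ge\sqrt m/2$. These matrices are nested, so the rows of the largest one with $m\le k$ give $\mathrm{vol}(n)\ge c\sqrt{\min\{n,k\}}$. Now minimize over $n$.

(b) These conjunctions are polynomials of degree at most $\ell$, so the rank is $O(d^\ell)$. For a power of two $m\le d/\ell$, take $\ell$ blocks of $m$ attributes and let each block range over the columns of $B_m$. Conjunctions with one attribute from each block have incidence matrix $B_m^{\otimes\ell}$. Hence $\mathrm{vol}(n)=\Theta_\ell(\sqrt{\min\{n,d^\ell\}})$.

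(c) Subcubes have hereditary discrepancy $(2/\sqrt3)^{d+o(d)}$ (Matoušek, Nikolov and Talwar, 2020). By Lemma 2.3 the same estimate holds for $\Delta=\mathrm{vol}(2^d)$. For $n\ge2^d$ we have $\mathrm{vol}(n)=\Delta$. For smaller $n$ we have $\mathrm{vol}(n)/n\ge2^{-d}\ge\sqrt{\Delta/T}$. Thus $p=\Theta(\sqrt{\Delta/T})$.

(d) A class with $O(n^d)$ traces on $n$ points has discrepancy $O(n^{1/2-1/(2d)})$ (Matoušek, 1995). This is tight for halfspaces (Alexander, 1990).

(e) Boxes have polylogarithmic discrepancy (see Matoušek, Nikolov and Talwar, 2020). ∎

Thus, over long horizons, protecting all $3^d$ intersections of $d$ attributes costs a factor of only about $1.075^d$ over the unavoidable $\sqrt{D/H}$.

## 5 Conclusion and Future Work

When every state can be reached in bounded expected time, fairness in expectation can be converted into fairness in the realized episode. The discrepancy of the group class determines the cost of this conversion. One oracle-efficient algorithm attains that cost for every class of finite VC dimension.

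**Limitations and Future Work.** Our bounds differ by factors polynomial in $v$ and $\log H$. They are tight for each group class but worst-case over MDPs, and the lower bound uses group-specific thresholds. The algorithm needs simulated samples and the ability to reach individual states. It would be useful to replace the diameter by a weaker notion of recoverability, and to find the optimal rate when the transitions must be learned within the same episode.

## A Appendix

We use four standard facts (Haussler, 1995; Boucheron, Bousquet and Lugosi, 2005).

- **(V1)** $\mathcal G$ has at most $(n+1)^v$ traces on $n$ points.
- **(V2)** Under any distribution, $\mathcal G$ has an $\eta$-cover in disagreement probability of size at most $(C/\eta)^v$.
- **(V3)** With probability $1-\delta$, a sample of size $C(v+\ln(1/\delta))/\eta^2$ estimates every $\mathbb E[f_gf_{g'}]$ to within $\eta$. This follows from the VC bound for pairwise intersections and contraction.
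- **(V4)** Suppose a family of events has at most $\Pi$ traces on $2M$ points. With probability $1-\delta$, every event $E$ in the family contains at most $2M\Pr(E)+4\ln(4\Pi/\delta)$ of $M$ independent samples.

In A.2 and A.3, "with high probability" means with failure probability at most $\delta/100$. Each proof intersects fewer than fifty such events.

### A.1 Proof of Lemma 2.3

Let $\mathrm{dlb}(n)$ be the maximum of $|\det B|^{1/k}$ over $k\times k$ submatrices $B$ of the incidence matrix $(g(x))$, with $k\le n$. Taking $w$ uniform on the rows of $B$ gives $\mathrm{vol}(n)\ge\mathrm{dlb}(n)$. Conversely, for $|I|=k\le n$, Cauchy–Binet gives
$$\det\mathrm{Gram}(I,w)\le\mathrm{dlb}(n)^{2k}\sum_{|\mathcal F|=k}\prod_{g\in\mathcal F}w_g\le\frac{\mathrm{dlb}(n)^{2k}}{k!}.$$
Hence $\mathrm{vol}(n)\le\sqrt e\,\mathrm{dlb}(n)$.

The hereditary discrepancy of an $m\times n$ matrix is at least half its largest value of $|\det B|^{1/k}$ (Lovász, Spencer and Vesztergombi, 1986). It is at most $C\sqrt{\ln(2m)\ln(2n)}$ times that value (Jiang and Reis, 2022). By (V1) we may take $m\le(n+1)^v$. ∎

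### A.2 Proof of Theorem 3.2

For the analysis, let the MDP continue until all $H$ rounds have finished. The episode consists of the first $H$ environment steps. Let $(z_t,y_t)$ be the value of $(z,\omega)$ just after line 2 of round $t$. A *jump* is a replacement of $\omega$ in line 1, 2 or 3. Definition 3.1 gives
$$N/H\le\rho\le1/2,\qquad \mathbb E_\nu\rho\le3N/H.\tag{1}$$

**Step 1: Every line preserves the law $q\times\nu$ of $(z,\omega)$.** This is clear for line 4. A refresh is reversible with respect to $\nu$ because its acceptance probability is symmetric.

For line 2, compute the output density at $(z,\omega)$ with respect to Lebesgue measure times $\nu$. Acceptances, averaged over the shadow $\xi$, contribute
$$\mathbb E_{\xi\sim\nu}\min\{q(z-b(\omega)+b(\xi)),\,q(z)\}.$$
In a rejection, $\omega$ was the shadow. Averaging over the previous snapshot $\omega'$, rejections contribute
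$$q(z)-\mathbb E_{\omega'\sim\nu}\min\{q(z),\,q(z+b(\omega')-b(\omega))\}.$$
The two contributions sum to $q(z)$.

In particular, every $z_t$ has law $q$. Moreover, whether line 2 accepts or rejects,
$$z_t-z_{t-1}=b(y_t)-b(\xi_t).\tag{2}$$

**Step 2: Concentration.**

**Lemma A.1.** Let $\omega_1,\dots,\omega_H$ be the values of $\omega$ at a fixed position in each round, immediately before or after one of the refreshes. If $\mathbb E_\nu\phi=0$ and $|\theta\phi|\le\rho/8$ pointwise, then for $t\le H$,
$$\mathbb E\exp\Big(\theta\sum_{i\le t}\phi(\omega_i)\Big)\le\exp\big(18H\theta^2\,\mathbb E_\nu[\phi^2/\rho]\big).$$
The same bound holds for independent samples from $\nu$.

*Proof.* The independent case follows from $e^x\le1+x+x^2$ for $|x|\le1$.

Otherwise, let $\mathsf R$ be the Markov operator of a refresh, and let $\mathsf E$ be multiplication by $e^{\theta\phi}$. By Step 1, the operator of every line is a contraction on $L^2(q\times\nu)$. The expectation equals $\langle1,\mathsf W1\rangle$, where $\mathsf W$ is a product of these contractions and $t$ copies of $\mathsf E$, each adjacent to its own copy of $\mathsf R$. Both $\mathsf E$ and $\mathsf R$ are self-adjoint and act only on $\omega$. It therefore suffices to prove, on $L^2(\nu)$, that
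$$\|\mathsf E\mathsf R\|^2\le1+36\theta^2\mathbb E[\phi^2/\rho].$$

Take a unit vector $u$ and write $y=\mathsf Ru=a+y_0$, where $a$ is constant and $\mathbb Ey_0=0$. Then $|a|\le1$. For independent $\omega,\omega'\sim\nu$,
$$2\langle y,(I-\mathsf R)y\rangle=\mathbb E\big[\rho(\omega)(y(\omega)-y(\omega'))^2\big]\ge\mathbb E[\rho y_0^2].$$
Since $\rho\le1/2$, the spectrum of $\mathsf R$ lies in $[0,1]$. On this interval $\lambda^2(3-2\lambda)\le1$, so
$$\|y\|^2+\mathbb E[\rho y_0^2]\le\langle u,\mathsf R^2(3I-2\mathsf R)u\rangle\le1.$$

Put $\kappa=e^{2\theta\phi}-1$. Then $|\kappa|\le4|\theta\phi|\le\rho/2$ and $\mathbb E\kappa\le4\theta^2\mathbb E[\phi^2/\rho]$. Also $2|a\kappa y_0|\le\rho y_0^2/2+32\theta^2\phi^2/\rho$. Therefore
$$\|\mathsf Ey\|^2=\|y\|^2+\mathbb E[\kappa(a+y_0)^2]\le\|y\|^2+\mathbb E[\rho y_0^2]+36\theta^2\mathbb E[\phi^2/\rho].$$
Combining the last two displays proves the claim. ∎

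**Step 3: Groups in a cover.** By (V2), choose an $H^{-2}$-cover $\mathcal G_0\subseteq\mathcal G$ under $\nu$, with $\ln|\mathcal G_0|=O(\Lambda)$. For $g\in\mathcal G_0$, let $\phi=\psi_g-\mathbb E_\nu\psi_g$. Equation (2) gives
$$\sum_{i\le t}f_g(y_i)=\sum_{i\le t}f_g(\xi_i)+\langle a_g,z_t-z_0\rangle+\sum_{i\le t}\phi(y_i)-\sum_{i\le t}\phi(\xi_i).$$
Put $K=\sqrt{C_0\Lambda}$. With high probability, each of the following holds for all $g\in\mathcal G_0$ and $t\le H$.

- By Hoeffding's inequality, the first sum is within $O(\sqrt{H\Lambda})=O(\epsilon H\sqrt\Lambda)$ of $tV^g/H$.
- Each of $\langle a_g,z_t\rangle$ and $\langle a_g,z_0\rangle$ is a centered Gaussian with standard deviation at most $\sigma K\epsilon\sqrt N=K\epsilon H$. Both are therefore $O(K\epsilon H\sqrt\Lambda)$.
- The last two sums are $O(K\epsilon H\Lambda)$.

To see the last claim, use $1\le\epsilon N$ to get $|\psi_g|\le1+K\epsilon\sqrt N\|b\|\le K\epsilon H\rho$. Also $|\mathbb E\psi_g|\le K\epsilon\sqrt N\le K\epsilon H\rho$. Hence $|\phi|\le2K\epsilon H\rho$, and (1) gives $\mathbb E[\phi^2/\rho]\le K^2\epsilon^2H$. With $\theta=\pm1/(16K\epsilon H)$, Lemma A.1 bounds the exponential moments by $e$. Markov's inequality and a union bound give the claim.

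The total error on $\mathcal G_0$ is thus $O(\Lambda^{3/2}\epsilon H)$.

**Step 4: All groups.** The algorithm draws $M=3H+1$ samples from $\nu$. Extend each one independently, by taking successors, to a path of $H$ snapshots. These paths are independent and stationary. Without changing the law of the process, we may assume that after adopting a sample, $\omega$ follows its path until the next jump.

Suppose $g$ and $g_0$ disagree with $\nu$-probability at most $H^{-2}$. A path meets their disagreement set with probability at most $1/H$. By (V1), these events on paths have at most $(2MH+1)^{2v}$ traces on $2M$ paths. By (V4), with high probability every such disagreement set meets only $O(\Lambda)$ of the paths.

Every refresh jumps with probability at least $N/H$. So with high probability no path supplies more than $O(\Lambda H/N)=O(\Lambda\epsilon H)$ of the $y_i$. Each group therefore disagrees with its representative in $\mathcal G_0$ on $O(\Lambda^2\epsilon H)$ of the $y_i$. Their values $V^g$ differ by at most $1/H$. Consequently,
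$$\Big|\sum_{i\le t}f_g(y_i)-\frac tHV^g\Big|=O(\Lambda^2\epsilon H)\qquad\text{for all }g\in\mathcal G,\ t\le H.\tag{3}$$

**Step 5: The number of jumps.** In line 2, let $u=b(\omega)-b(\xi_t)$. Then $\|u\|/\sigma\le\rho(\omega)+\rho(\xi_t)\le1$. The rejection probability is at most $(\langle z,u\rangle+\|u\|^2/2)_+/\sigma^2$. By Step 1, $z$ is independent of $u$. So with high probability $\langle z,u\rangle\le C\sigma\|u\|\sqrt\Lambda$ in every round, and each rejection probability is $O(\sqrt\Lambda)(\rho(\omega)+\rho(\xi_t))$.

The sum $\Sigma$ of all conditional jump probabilities is then at most $O(\sqrt\Lambda)$ times the total of six sums $\sum_t\rho(\omega_t)$. These run over the current snapshot and the fresh sample in each of lines 1–3, and Lemma A.1 covers all six.

Take $\phi=\rho-\mathbb E\rho$ and $\theta=1/24$. By (1), $|\phi|\le3\rho$ and $\mathbb E[\phi^2/\rho]\le27N/H$. So with high probability each of the six sums is $O(N+\Lambda)$.

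If $n_{\rm jump}$ is the number of jumps, the usual exponential supermartingale gives $\mathbb E\exp(n_{\rm jump}-(e-1)\Sigma)\le1$. Hence $n_{\rm jump}=O(\sqrt\Lambda(N+\Lambda))$ with high probability.

**Step 6: The real episode.** Travel can be needed only in the first round, in a round with a jump, or just after acting on a snapshot with $h=H$. Two occurrences of the last kind are separated by a jump. So there are at most $2n_{\rm jump}+2$ trips.

Each block of $2D$ travel steps finishes the current trip with conditional probability at least $1/2$, if we restart the travel policy after each block. With high probability, the total travel time is therefore $Z=O(D\sqrt\Lambda(N+\Lambda))$.

The first $t$ environment steps are the actions of rounds $1,\dots,t$, except that at most $Z$ of them are replaced by travel steps. The snapshot played in round $i$ is $y_i$ unless line 3 jumps. Thus $|Y_t^g-\sum_{i\le t}f_g(y_i)|\le Z+n_{\rm jump}$. Together with (3), this proves the theorem. ∎

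### A.3 Proof of Lemma 3.3

**Step 1: Volume bounds the trace.** Let $n$ attain $p$ and put $\Delta=\mathrm{vol}(n)$. Fix $J$, let $\epsilon=J^{-1/2}$, and let $w$ be uniform on the list $g_1,\dots,g_J$. View each $x\in\mathcal X$ as the vector $g\mapsto g(x)$ in $L^2(w)$.

Choose such vectors greedily, each as far as possible from the span of its predecessors. The distances satisfy $d_1\ge d_2\ge\cdots$, and the first $k$ vectors have Gram determinant $d_1^2\cdots d_k^2$. Thus $d_k\le\Delta/\sqrt k$ for $k\le n$. So every $x$ lies within $\Delta/\sqrt k$ of a fixed subspace of dimension less than $k$. Multiplying by a reward in $[0,1]$ preserves this.

Let $\lambda_1^2\ge\lambda_2^2\ge\cdots$ be the eigenvalues of $\mathbb E_w[f_g\otimes f_g]=\epsilon^2(A_J-I)$, padded with zeros, where $\lambda_i\ge0$. By the Eckart–Young theorem, $\sum_{i\ge k}\lambda_i^2\le\Delta^2/k$ for $k\le n$. Cauchy–Schwarz then gives $\sum_{k\le i<2k}\lambda_i\le\Delta$. Therefore
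$$N_J=\sum_i\Big(\sqrt{1+\lambda_i^2/\epsilon^2}-1\Big)\le\sum_{i<n}\frac{\lambda_i}\epsilon+\sum_{i\ge n}\frac{\lambda_i^2}{2\epsilon^2}\le\frac{\Delta\lceil\log_2n\rceil}{\epsilon}+\frac{\Delta^2}{2n\epsilon^2}.$$

Take $J=\lfloor p^{-2}\rfloor$, which lies in $[1,H/4]$. Then $p\le\epsilon\le\sqrt2p$, so $1/\epsilon\le\Delta/\epsilon\le n$. It follows that $N\le n(\log_2n+2)$. Since $n\le pT\le H$, this choice has $\Lambda\epsilon+N/T=O(\Lambda p)$, and the algorithm's choice is at least as good.

For every $J$ we also have $N_J\le\mathrm{tr}(A_J-I)/2\le J/2$. This gives the inequalities between $N$, $\epsilon$ and $H$ required by Definition 3.1.

**Step 2: OPT finds a group of nearly maximal norm.** In iteration $j$, the variable $\langle f_g,A_{j-1}^{-1/4}\gamma\rangle$ is a centered Gaussian with standard deviation $|f_g|_j$. There are at most $(m+1)^v$ distinct vectors $f_g$ on the sample, and $\ln m=O(\ln(H/\delta))$ because $v\le H$. With high probability, all these variables are at most $C\sqrt\Lambda\,|f_g|_j$, over all iterations and draws.

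For a group of maximal norm, each draw exceeds half that norm with probability at least $0.3$. With high probability this happens at least once in every iteration. On these two events,
$$\max_g|f_g|_j^2\le C\Lambda\,|f_{g_j}|_j^2\qquad\text{for all }j.$$

**Step 3: The potential.** We have $A_j\preceq A_{j-1}+I\preceq2A_{j-1}$. Concavity of $\mathrm{tr}\,A^{1/2}$ and operator monotonicity give
$$N_j-N_{j-1}\ge\tfrac12\langle f_{g_j},A_j^{-1/2}f_{g_j}\rangle\ge\tfrac13|f_{g_j}|_j^2.$$
Sum over $j\le J$. The index $j$ selected in line 4 has $|f_{g_j}|_j^2\le3\epsilon^2N$. By Step 2, $|f_g|_j^2\le C\Lambda\epsilon^2N$ for every $g$.

**Step 4: The decomposition on the sample.** Let $\mathsf K=\sum_ib_i\otimes b_i$, summed over the coordinates of $b$. The identity $\lambda/(1+\sqrt{1+\lambda})=\sqrt{1+\lambda}-1$ gives $\mathsf K=A_{j-1}^{1/2}-I$. Hence $\hat{\mathbb E}\|b\|^2=N_{j-1}\le N$. Also $\|b(\omega)\|\le\|u(\omega)\|\le1/\epsilon$ for every snapshot.

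For a group $g$, let $\psi=(I+\mathsf K)^{-1}f_g$ and $a_g=\hat{\mathbb E}[b\psi]$. On the sample, $\langle a_g,b\rangle=\mathsf K\psi=f_g-\psi$. So the function $\psi_g=f_g-\langle a_g,b\rangle$ extends $\psi$ to all snapshots, and
$$\|a_g\|^2+\hat{\mathbb E}\psi_g^2=\langle\psi,(\mathsf K+I)\psi\rangle=|f_g|_j^2\le\min\{1,\,C\Lambda\epsilon^2N\}.$$

**Step 5: Generalization.** By (V3), with high probability every $\mathbb E_\nu[f_gf_{g'}]$ is estimated to within $H^{-2}\le1/(4J^2)$. Then
$$\mathbb E_\nu\|b\|^2-\hat{\mathbb E}\|b\|^2\le\|Q\|_F\,\big\|\mathbb E_\nu[uu^\top]-\Gamma\big\|_F\le\sqrt J\cdot\frac{J}{4J^2}\le N.$$
The function $\psi_g$ is a linear combination of $f_g,f_{g_1},\dots,f_{g_{j-1}}$ whose coefficients have $\ell_1$ norm at most $1+\sqrt J$. Hence
$$\mathbb E_\nu\psi_g^2-\hat{\mathbb E}\psi_g^2\le\frac{(1+\sqrt J)^2}{4J^2}\le\epsilon^2.$$
All conditions of Definition 3.1 follow. ∎

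### A.4 Proof of Theorem 3.5

**Infinite VC dimension.** Take the complete graph with self-loops on $2H$ shattered points, with unit rewards and a uniform start. Let $\bar\pi$ stay in place. In every episode, the unvisited points form a group with $V^g\ge H/2$ and $Y_H^g=0$.

**Finite VC dimension.** Let $n$ be the largest integer with $n^2\le T\,\mathrm{vol}(n)$. It exists, and $n\le H$, because $1\le\mathrm{vol}(n)\le\sqrt n$. Evaluating the definition of $p$ at $n+1$ gives $p\le2(n+1)/T\le4n/T$.

Let $I=\{x_1,\dots,x_k\}$ and $w$ attain $\Delta=\mathrm{vol}(n)$. Then
$$k\le n,\qquad1\le\Delta\le\sqrt k,\qquad n/T\le\Delta/n.$$
It suffices to prove a lower bound of $cn/(T\sqrt{v\ln H})$. Fix an absolute constant $k_0\ge2$ such that $(8+2\sqrt{2k})/k\le1/18$ for all $k\ge k_0$. We will twice use Hölder's inequality in the form $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$.

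**Case 1: $k<k_0$.** Here $n/T\le k_0^{1/4}/\sqrt T$. Take two states with rewards $0$ and $1$, a uniform start, and a single action that switches states with probability $1/D$. The diameter is $D$.

The variable $X=2Y_H^{\mathbf 1}-H$ is a sum of signs with correlations $(1-2/D)^{|h-h'|}$, so $\mathbb EX^2\ge cHD$. The expected product of four of these signs, listed in time order, is the correlation of the first pair times that of the second. All correlations are nonnegative, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Since $X$ is symmetric, the group $\mathbf 1$ has expected normalized shortfall $\mathbb E|X|/(4H)\ge c/\sqrt T$.

**Case 2: $k\ge k_0$.**

*Step 1: A dual basis.* In $L^2(w)$, let $\zeta_1,\dots,\zeta_k$ be the basis dual to the functions $g\mapsto g(x_j)$ within their span. Thus $\mathbb E_w[\zeta_j(g)g(x_i)]=\mathbf 1[i=j]$. Maximality of $\Delta$ gives
$$\mathbb E_w\zeta_j^2=\frac{\det\mathrm{Gram}(I\setminus\{x_j\},w)}{\det\mathrm{Gram}(I,w)}\le\frac{(\Delta^2/(k-1))^{k-1}}{(\Delta^2/k)^k}\le\frac{ek}{\Delta^2}.$$
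Let $\beta(g)=(\sum_j\zeta_j(g)^2)^{1/2}$, so that $\mathbb E_w\beta\le\sqrt e\,k/\Delta$. Let $w'$ be the equal mixture of the point mass at $\mathbf 1$ and the distribution proportional to $w(g)\beta(g)$. Define
$$r_j=\frac1{2\,\mathbb E_{g\sim w'}g(x_j)}\in[1/2,1].$$

*Step 2: The MDP.* There are $k$ sites and one hub. Site $j$ has attributes $x_j$ and reward $r_j$, and the hub has reward $0$. The initial state is a uniformly random site. Put $\tau=Hk/n^2$, and note that $D\le\tau\le H/n$.

- At a site, the agent may move to the hub in one step or *stay*. If it stays, then with probability $1/\tau$ its site is redrawn uniformly.
- At the hub, it may aim for any site. It arrives with probability $1/(D-1)$ and otherwise remains at the hub.

The diameter is at most $D$. Let $\bar\pi$ always stay.

Fix any policy. Let $t_j$ be its time at site $j$ and let $Z$ be its time at the hub. Put
$$e_g=\frac{Y_H^g-V^g}H=\frac1H\sum_jr_jg(x_j)\Big(t_j-\frac Hk\Big),\qquad S=\sup_g(-e_g)_+.$$
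By the choice of rewards, $\mathbb E_{w'}e_g=-Z/(2H)\le0$. It follows that $Z\le2HS$ and $\mathbb E_{w'}|e_g|\le2S$. In particular,
$$\mathbb E_w\big[\beta(g)|e_g|\big]\le2\,\mathbb E_w\beta\cdot\mathbb E_{w'}|e_g|\le7kS/\Delta.\tag{4}$$
If $\mathbb ES\ge n/(720T)$, this policy satisfies the desired bound. We assume the contrary from now on.

*Step 3: Little travel leaves the fluctuations intact.* Call a stay at a site *natural* if it begins at the start of the episode or at a redraw. Generate the natural stays from an i.i.d. list of pairs, each consisting of a uniform site and an independent geometric length $L$ of mean $\tau$. A stay may be cut short by a move to the hub or by the end of the episode.

Take a prefix of this list with an independent Poisson$(H/\tau)$ number of entries. Let $W_j$ be the total length that this prefix assigns to site $j$. The $W_j$ are i.i.d. compound Poisson variables with rate $n^2/k^2\ge1$ and mean $H/k$.

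Since $\tau^2\le\mathbb EL^2\le2\tau^2$, their variance lies between $(H/n)^2$ and $2(H/n)^2$. Since $\mathbb EL^4\le24\tau^4$, their fourth central moment is at most $27$ times the squared variance. Therefore
$$\mathbb E\Big|W_j-\frac Hk\Big|\ge\frac H{6n},\qquad\mathbb E\Big|\sum_jW_j-H\Big|\le\sqrt{2k}\,\frac Hn.\tag{5}$$

Let $U$ be the time spent at the hub or in stays entered from the hub. Let $F$ be the total unused length of natural stays that were cut short. Let $W'_j$ be the full length of all natural stays begun at site $j$. Then
$$\sum_j|t_j-W'_j|\le U+F,\qquad\sum_jW'_j=H-U+F.$$
The vectors $W$ and $W'$ come from prefixes of the same list, so one dominates the other coordinatewise. Hence
$$\sum_j|t_j-W_j|\le2U+2F+\Big|\sum_jW_j-H\Big|.$$

The expected number of exits from the hub is at most $2\mathbb EZ/D$. The number of stays cut short is at most the number of exits plus two. By memorylessness and $\tau\ge D$,
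$$\mathbb EU\le3\tau\,\mathbb EZ/D,\qquad\mathbb EF\le\tau\,(2\mathbb EZ/D+2).$$
Now use $Z\le2HS$, $\tau/D=Tk/n^2$, $\tau\le H/n$ and (5) to obtain
$$2\,\mathbb E\sum_j|t_j-W_j|\le\frac{kH}n\Big(\frac{40T}n\,\mathbb ES+\frac{8+2\sqrt{2k}}k\Big)\le\frac{kH}{9n}.\tag{6}$$

*Step 4: Some group falls short.* Let $\chi_j$ be $\mathrm{sign}(W_j-H/k)$ minus its expectation. These variables are independent and centered, with $|\chi_j|\le2$ and $\mathbb E[\chi_j(W_j-H/k)]=\mathbb E|W_j-H/k|$. By (5) and (6),
$$\mathbb E\sum_j\chi_j\Big(t_j-\frac Hk\Big)\ge\frac{kH}{6n}-\frac{kH}{9n}=\frac{kH}{18n}.$$

Put $\lambda(g)=\sum_j\chi_j\zeta_j(g)/r_j$. Let $\Theta$ be the maximum of $|\lambda(g)|/\beta(g)$ over groups in the support of $w$ with $\beta(g)>0$. Duality and (4) give
$$\sum_j\chi_j\Big(t_j-\frac Hk\Big)=H\,\mathbb E_{g\sim w}[\lambda(g)e_g]\le\frac{7kH}\Delta\,\Theta S.$$
Thus $\mathbb E[\Theta S]\ge\Delta/(126n)$.

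Each $\chi_j/r_j$ lies in an interval of length at most $4$. Hoeffding's inequality gives $\Pr(|\lambda(g)|>y\,\beta(g))\le2e^{-y^2/8}$ for $y>0$. The ratio $\lambda(g)/\beta(g)$ depends only on the trace of $g$ on $I$, and there are at most $(H+1)^v$ traces. So for a large enough $C$,
$$\mathbb E\big(\Theta-C\sqrt{v\ln H}\big)_+\le\frac1{252H}\le\frac\Delta{252n}.$$
Since $S\le1$, we conclude that
$$C\sqrt{v\ln H}\ \mathbb ES\ \ge\ \frac\Delta{252n}\ \ge\ \frac n{252T}.$$
The policy was arbitrary, so the theorem follows. ∎
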